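# On Sparse Shortcut Topologies Between Wide and Deep: Sharp Approximation Exponents

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Fan *et al.* studied univariate networks in which each hidden neuron has a single input and a shortcut to the output. These networks are rooted trees, ranging from one wide layer to a one-neuron-wide chain, and with ReLU they are all equally expressive. We determine how far their accuracy can be improved when each neuron also learns its negative-side slope (PReLU). With $M$ neurons and unrestricted weights, the worst-case uniform error on the unit ball of $C^r[0,1]$ is $\Theta(M^{-\min\{r,2\}})$ for the wide layer. First, we prove that it is $\Theta(M^{-\min\{r,3\}})$ for the chain. The lower bound holds for every continuous piecewise linear activation, and it cannot be obtained from the VC dimension, which is of order $M^2$. Then, we construct a branching tree with error $O((\log M/M)^{2r})$. Up to the logarithm, no PReLU architecture with $O(M)$ weights does better. Hence the best topology lies strictly between wide and deep, and it beats both polynomially at every level of smoothness.

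***Impact Statement*—** An equivalence between topologies would allow architecture search to ignore many candidates. We show that one such equivalence depends on the monotonicity of the activation. Once slopes are learned, moving a single edge can change the required size exponentially. We also show that the optimal approximation exponent of very deep networks is attainable without any hidden neuron that combines two signals.

***Index Terms*—** Approximation theory, shortcut network, expressivity, lower bounds, parametric ReLU

## I. INTRODUCTION

A basic question about neural networks is how much the wiring matters when the number of neurons is fixed. Fan *et al.* [1] introduced a family $\Omega^M$ that isolates this question. Each of its $M$ hidden neurons reads either the scalar input or one other neuron, and every neuron is wired to the output. One extreme is the *star*, a single hidden layer. The other is the *chain*, which is the sparse shortcut topology of [1] at width one. With ReLU, every member approximates $g\in C^1[0,1]$ within $\delta$ using about $\|g'\|_\infty/\delta$ neurons [1, Section III]. Fan *et al.* concluded that the wide, the deep and the intermediate members are equally capable.

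For ReLU this conclusion is exact, and the count cannot be improved in order. We therefore make a small change and let each neuron learn its slope on the negative axis. This is the parametric ReLU (PReLU) of [2], or equivalently a ReLU neuron with a weighted identity shortcut across it. The change does nothing for the star. Table I shows what it does for the rest of the family.

**TABLE I.** Uniform error on $[0,1]$ with $M$ hidden neurons. The first row is classical.

| Topology | Unit ball of $C^r$ | The function $x^3$ |
|---|---|---|
| Any ReLU tree, or the PReLU star | $\Theta(M^{-\min\{r,2\}})$ | $\Theta(M^{-2})$ |
| PReLU chain | $\Theta(M^{-\min\{r,3\}})$ | $\Theta(M^{-3})$ |
| Best PReLU tree | between $cM^{-2r}$ and $C(\log M/M)^{2r}$ | $O(2^{-\sqrt M})$ |

We make three contributions. 1) We determine the error of the chain up to constants. The lower bound uses a new obstruction: the output of a chain contains any pattern about as often as it contains the mirror image of that pattern. 2) We show that branching removes this obstruction, which gives superpolynomial savings on explicit targets. 3) We construct a tree, independent of the target, that attains the optimal exponent $2r$. For $r=1$, it lowers the count $1/\delta$ of [1] to $O(\delta^{-1/2}\log(1/\delta))$, while order $\delta^{-1/2}$ is necessary.

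Section III treats the two extreme topologies, and Section IV treats those in between.

## II. RELATED WORK

The closest work is [1], from which we take the family $\Omega^M$. Other studies of narrow networks concern universality [3], [4], [5] or the conversion of wide networks into deep ones [6], [7]. We instead compare approximation rates at a fixed number of neurons.

Iterated tent maps generate exponentially many linear pieces [8]. Their weighted sums approximate $x^2$ exponentially fast [9], as well as the functions of the Takagi class [10]. These sums are PReLU chains. We show that polynomials of degree at most two are the only $C^3$ functions for which a chain converges faster than $M^{-3}$.

Yarotsky [11] attained the rate $M^{-2}$ for univariate Lipschitz functions with $O(M)$ weights, using width $12$. The exponent $2r$ for smoother functions was obtained in [12], [13], and Siegel [14] attained it at fixed width with no logarithmic loss. These constructions store a block of data in one number and decode it with neurons that combine several hidden signals. Such neurons do not exist in $\Omega^M$. We keep the idea of storing a block in one number, and the quantized multiscale expansion used in [14]. Our decoder is different: it realizes the remainder tree of computer algebra [15] by folding the line.

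For unrestricted weights, the standard lower bounds count linear pieces or use the VC dimension [8], [9]. For the chain they give at best $M^{-2r}$. Our argument adapts the counting quasimorphisms of Brooks [16], in the disjoint-occurrence form of Epstein and Fujiwara [17]. We know of no earlier use of them for neural networks.

## III. EXPRESSIVITY OF THE WIDE AND DEEP TOPOLOGIES

### A. The network family

A member of $\Omega^M$ is a tree $T$ whose root $o$ is the input and whose other $M$ vertices are hidden neurons. Writing $v^-$ for the parent of $v$, we set
$$
h_o(x)=x,\qquad h_v=\sigma_{\alpha_v}(w_vh_{v^-}+b_v),\qquad f=c+\sum_{v\in T}a_vh_v. \tag{1}
$$
Here $\sigma_\alpha(z)=z$ for $z\ge0$ and $\sigma_\alpha(z)=\alpha z$ for $z<0$. All parameters are arbitrary real numbers, and ReLU is the case $\alpha_v=0$. We say that $T$ *realizes* $f$.

Let $\|\cdot\|$ be the supremum norm on $[0,1]$. For an integer $r\ge1$, define
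$$
\mathcal W^r=\{g\in C^r[0,1]:\ \|g^{(j)}\|\le1,\ 0\le j\le r\},\qquad
\mathcal E_r(T)=\sup_{g\in\mathcal W^r}\ \inf_{T\text{ realizes }f}\|g-f\|.
$$
Throughout, $M\ge2$, and constants depend only on $r$ unless indicated otherwise.

A *linear spline* is a continuous piecewise linear function on $\mathbb R$ with finitely many breakpoints. A *hinge* is a linear spline with at most one breakpoint. We use four elementary rules.

**(R1)** Every hinge has the form $A\sigma_\alpha(wz+b)+A'$, and $A,A'$ can be absorbed into subsequent weights and biases. Thus each neuron may apply an arbitrary hinge to its parent. Affine changes of the input are free, and surplus neurons can be set to the identity.

**(R2)** Joining trees at their roots realizes sums. If $h$ is the value of a neuron and a tree realizes $F$, then hanging that tree from the neuron adds $F\circ h$ to the output.

**(R3)** A strictly increasing linear spline with $k\ge1$ breakpoints is a composition of $k$ hinges, obtained by correcting its slopes from left to right. Also, a path of $2k$ neurons can add any linear spline with $k$ breakpoints to the output while passing on its input unchanged. For each breakpoint $t$, apply $z\mapsto z+(z-t)^+$ and then the inverse hinge.

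**(R4)** Let $D_p(y)=\operatorname{dist}(y,p\mathbb Z)$. Then $D_p\circ D_{p'}=D_p$ whenever $p$ divides $p'$, and $D_p$ agrees with a hinge on $[0,p]$. Hence on $[0,2^ep]$ the function $D_p=D_p\circ D_{2p}\circ\cdots\circ D_{2^ep}$ is a composition of $e+1$ hinges.

We first record the baseline, which is essentially contained in [1] and classical spline theory.

**Proposition 1:** With ReLU, every tree in $\Omega^M$ realizes exactly the linear splines with at most $M$ breakpoints. So does the PReLU star. The worst-case error of this class on $\mathcal W^r$ is $\Theta(M^{-\min\{r,2\}})$.

**Analysis:** In both cases the input of each neuron is monotone in $x$, so each neuron introduces at most one new breakpoint. Conversely, assign given breakpoints $t_v$ to the neurons so that they increase away from the root. As in [1], the identity
$$(x-t_v)^+=\big((x-t_{v^-})^+-(t_v-t_{v^-})\big)^+$$
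lets neuron $v$ compute $(x-t_v)^+$.

Linear interpolation gives the upper bound. For the lower bound, $f$ is affine on some interval of length $1/(M+1)$ in $[0,1]$. On that interval, compare $f$ with $x^2/2$ if $r\ge2$, and with $\sin(2\pi(M+1)x)/(2\pi(M+1))$ if $r=1$. ∎

### B. A lower bound for one-neuron-wide networks

A PReLU chain can have $2^M$ linear pieces, so the preceding argument does not apply to it. Let
$$G(x)=\sin2\pi x+\sin4\pi x.$$

**Proposition 2:** Let $f=c+\sum_{i=0}^Ma_ih_i$, where $h_0(x)=x$, $h_i=\phi_i\circ h_{i-1}$, and the $\phi_i$ are linear splines with at most $K$ breakpoints in total.

(a) If $g\in C^3[0,1]$ and $|g'''|\ge\kappa>0$ on an interval $I\subseteq[0,1]$, then
$$\|f-g\|\ge\frac{\kappa|I|^3}{432(2K+1)^3}.$$

(b) There is an absolute constant $\eta>0$ such that $\|f-G(N\,\cdot)\|\ge\eta$ for every integer $N>2K$.

In particular, the chain in $\Omega^M$ has $\mathcal E_r\ge cM^{-\min\{r,3\}}$.

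**Sketch of analysis:** We count the occurrences of a pattern, at all scales, and subtract the occurrences of its mirror image. A fold can duplicate many occurrences, but the duplicates are mirrored. Consequently each breakpoint changes the signed count by at most two.

**Preliminaries:** A *pattern* is a set $\mathcal P\subset C[0,1]$ that is invariant under adding affine functions and contains no affine function. Let $F$ be a linear spline and let $s<t$. We call $[s,t]$

- *positive* for $F$ if $u\mapsto F(s+(t-s)u)$ belongs to $\mathcal P$;
- *negative* for $F$ if $u\mapsto F(t-(t-s)u)$ belongs to $\mathcal P$.

For $x\le y$, let $\nu_+(F;x,y)$ be the largest number of positive subintervals of $[x,y]$ with disjoint interiors, and define $\nu_-$ likewise. Both numbers are finite, because each such interval has a breakpoint of $F$ in its interior. Put
$$
Q(F;x,y)=\nu_+(F;x,y)-\nu_-(F;x,y),\qquad Q(F;y,x)=-Q(F;x,y).
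$$

**Lemma 1:** For every pattern, every $f$ as in Proposition 2, and all $x,y$, we have $|Q(f;x,y)|\le2K$.

*Proof.* Let $x\le y\le z$. In a family of intervals with disjoint interiors, at most one has $y$ in its interior. Therefore
$$\nu_\pm(F;x,z)-\nu_\pm(F;x,y)-\nu_\pm(F;y,z)\in\{0,1\},$$
and so
$$
|Q(F;x,y)+Q(F;y,z)+Q(F;z,x)|\le1. \tag{2}
$$
Permuting $x,y,z$ changes at most the sign of this sum. Thus (2) holds for all triples.

Next, if $A$ is affine and $\phi$ is affine on $[x,y]$, then
$$
Q(A+F\circ\phi;x,y)=Q(F;\phi(x),\phi(y)). \tag{3}
$$
Indeed, an increasing $\phi$ preserves the two types of intervals. A decreasing $\phi$ exchanges the types and also reverses the order of the endpoints. For constant $\phi$, both sides vanish.

Now let $\phi$ have $k$ breakpoints. Cut $[x,y]$ into at most $k+1$ pieces on which $\phi$ is affine. By (2), $Q(A+F\circ\phi;x,y)$ differs by at most $k$ from the sum over the pieces. Apply (3) to each piece. Then recombine the terms by (2), which is allowed whatever the order of the image points. This gives
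$$
|Q(A+F\circ\phi;x,y)-Q(F;\phi(x),\phi(y))|\le2k. \tag{4}
$$
By antisymmetry, (4) also holds for $x>y$.

Finally, put $F_M(z)=c+a_Mz$ and $F_{i-1}(z)=a_{i-1}z+F_i(\phi_i(z))$. Then $F_0=f$, and $Q$ vanishes for the affine function $F_M$. Summing (4) over the layers proves the lemma. ∎

**Analysis:** For (a), we may assume $g'''\ge\kappa$ on $I$ after a change of sign. Let $\varepsilon=\|f-g\|$, and take the pattern
$$
\mathcal P=\{H:\Delta H>8\varepsilon\},\qquad \Delta H=H(1)-3H(2/3)+3H(1/3)-H(0).
$$
For $[s,t]\subseteq I$ and $H(u)=f(s+(t-s)u)$, the mean value theorem for third differences gives
$$
\Delta H\ge\kappa\,\big((t-s)/3\big)^3-8\varepsilon>-8\varepsilon. \tag{5}
$$
Reflection changes the sign of $\Delta$, so no subinterval of $I$ is negative. Divide $I$ into $2K+1$ equal parts. By Lemma 1, some part is not positive. For that part, (5) yields $\kappa(|I|/(6K+3))^3\le16\varepsilon$, which is (a).

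For (b), define
$$
2\eta=\inf\Big\{\sup_{0\le u\le1}|G(t-\lambda u)-G(u)-A(u)|:\ t\in\mathbb R,\ \lambda\ge0,\ A\text{ affine}\Big\}. \tag{6}
$$
We claim that $\eta>0$. Otherwise, take a sequence $(t_n,\lambda_n,A_n)$ along which the supremum tends to zero. Since $G$ is periodic and bounded, we may assume that $t_n$ and $A_n$ converge. The functions $G(t_n-\lambda_nu)$ then converge uniformly on $[0,1]$, so they are equicontinuous. As $G$ is periodic and nonconstant, this forces $\lambda_n$ to be bounded.

Passing to a limit gives $G(t-\lambda u)=G(u)+A(u)$ on $[0,1]$, and hence on $\mathbb R$ by analyticity. Boundedness makes $A$ constant, and comparing frequencies gives $\lambda=1$. Comparing the coefficients of $\sin2\pi u$ and $\sin4\pi u$ then gives $\cos2\pi t=\cos4\pi t=-1$. This is impossible, which proves the claim.

Let $\mathcal P$ consist of all $H$ with $\|H-G-A\|<\eta$ for some affine $A$. The case $\lambda=0$ of (6) shows that $\mathcal P$ contains no affine function. Suppose that $\|f-G(N\,\cdot)\|<\eta$. Then the $N$ intervals $[j/N,(j+1)/N]$ are positive. No subinterval of $[0,1]$ is negative, by (6) and the triangle inequality. Lemma 1 gives $N\le2K$, which proves (b).

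For the last assertion, take $K=M$. If $r\ge3$, apply (a) to $x^3/6\in\mathcal W^r$. If $r\le2$, take $N=2M+1$ and apply (b), after scaling, to $G(Nx)/(2(4\pi N)^r)\in\mathcal W^r$. ∎

**Remark 1:** Members of $\Omega^M$ are related in [1] by cutting and rewiring edges. A single such operation can save exponentially many neurons. We have $\sin2\pi Nx=\cos(2\pi D_1(Nx+3/4))$. By (R3) and (R4), a path of $\log_2N+O(1)$ neurons approximates this function within $\eta/4$. Two such paths joined at the root therefore approximate $G(Nx)$ within $\eta/2$. This tree differs from a chain in one edge, yet a chain needs at least $N/2$ neurons for the same accuracy.

### C. A matching construction

**Proposition 3:** The chain in $\Omega^M$ has $\mathcal E_r\le CM^{-\min\{r,3\}}$.

**Sketch of analysis:** After linear interpolation, the remainder on each cell is nearly a parabolic arch. Drawing each arch separately would lose a logarithm. We choose the cells so that long runs of arches have equal height, and we fold each run onto a single arch.

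**Analysis:** For $r\le2$, use linear interpolation and (R3). It remains to approximate $g\in\mathcal W^3$ within $O(n^{-3})$ by a chain of $O(n)$ neurons. Let $\tau(u)=1-|2u-1|$, with iterates $\tau^i$. We use the identity [9]
$$
u(1-u)=\sum_{i\ge1}4^{-i}\tau^i(u),\qquad 0\le u\le1. \tag{7}
$$

*Step 1: the approximant.* Partition $[0,1]$ from left to right. The interval starting at $a$ is
$$I=[a,b]=[a,a+\kappa_I/2]\cap[0,1],\qquad \kappa_I=\max\{|g''(a)|,1/n\}.$$
There are at most $2n+1$ intervals, and $\sum_I\kappa_I\le3$.

If $|g''(a)|\le1/n$, then $|I|\le1/(2n)$ and $|g''|\le2/n$ on $I$. In this case the chord approximates $g$ on $I$ within $O(n^{-3})$.

Otherwise we call $I$ *curved*. Then $g''$ has constant sign on $I$, and $\kappa_I/2\le|g''|\le3\kappa_I/2$. Choose $e=e_I\ge1$ with $n\kappa_I\le2^e<2n\kappa_I$. Divide $I$ into $2^e$ cells on which $\int\sqrt{|g''|}$ has a common value $s$. Each cell has length $\ell\le\sqrt3\,|I|2^{-e}\le1/n$.

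On a cell, $s^2=\ell^2|g''(\xi)|$ for some point $\xi$ of the cell. Hence $s^2\le2\kappa_I/n^2$, and $\ell^2g''=\pm s^2+O(n^{-3})$ throughout the cell. In the relative coordinate $u\in[0,1]$, the difference between $g$ and its chord is therefore
$$\mp\tfrac12s^2u(1-u)+O(n^{-3}).$$
Truncating (7) after $e$ terms adds an error of at most $s^24^{-e}\le2n^{-3}$.

Let $\psi_I:I\to[0,1]$ be the increasing map that sends the cells affinely onto consecutive intervals of length $2^{-e}$. On each cell, $\tau^e\circ\psi_I$ equals $u$ or $1-u$. Thus $\tau^{e+i}\circ\psi_I=\tau^i(u)$ for $i\ge1$. Since $\sum_I2^{e_I}\le6n$, we obtain
$$
g=g_0+\sum_{I\text{ curved}}\ \sum_{i=e_I+1}^{2e_I}c_{I,i}\,\mathbf 1_I\cdot(\tau^i\circ\psi_I)+O(n^{-3}), \tag{8}
$$
where $g_0$ is a linear spline with $O(n)$ breakpoints.

*Step 2: the chain.* We process the intervals from left to right. On reaching $I=[a,b]$, the current neuron holds $\max\{x,a\}$, which is true initially for $x\in[0,1]$. If $I$ is not curved, we apply the hinge $\max\{\cdot,b\}$.

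If $I$ is curved, we first apply a strictly increasing linear spline that equals $\psi_I$ on $I$ and has slope one to the right of $I$. By (R3), this takes $2^e$ neurons. We then apply the hinge $z\mapsto|2z-1|$ a total of $2e$ times. Its $i$th iterate equals $1-\tau^i$ on $[0,1]$. The $i$th of these neurons therefore holds
$$
1-\mathbf 1_I(x)\,\tau^i(\psi_I(x))+2^i(x-b)^+. \tag{9}
$$
One more hinge, $z\mapsto b+4^{-e}(z-1)^+$, produces $\max\{x,b\}$.

The shortcuts from the neurons (9) supply the double sum in (8), up to a linear spline with $O(n)$ breakpoints. By (R3), a path placed at the start of the chain supplies $g_0$ and cancels that spline. The total length is $O(n)$. ∎

**Remark 2:** Propositions 2 and 3 also settle the rate for individual functions. Every $g\in C^3[0,1]$ other than a polynomial of degree at most two has best chain error $\Theta_g(M^{-3})$. The exponential convergence in (7) is therefore confined to quadratics.

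## IV. EXPRESSIVITY OF BRANCHING TOPOLOGIES

The signed count $Q(F;x,y)$ is not additive in $F$, so Lemma 1 does not restrict sums of chains. We use this freedom first for polynomials and then for all of $\mathcal W^r$.

### A. Polynomial approximation

**Proposition 4:** Let $P$ be a polynomial of degree at most $d$, where $d\ge2$, and let $n\ge1$. The tree made of $(n+1)^{d-2}$ paths of length $n+2$, joined at the root, realizes a function $f$ with $\|f-P\|\le C_P2^{-n}$. In particular, some tree in $\Omega^M$ approximates $x^3$ within $O(2^{-\sqrt M})$.

**Sketch of analysis:** We expand $P''(x)$ in products of binary digits of $x$. Each product is the indicator of a set that can be folded onto one short interval. A single path then approximates a second primitive of that indicator.

**Analysis:** For $S\subseteq\{1,\dots,n\}$, let $E_S$ be the set of $x\in[0,1]$ whose binary digits in the positions $S$ all equal one. Let $k_1<\dots<k_p$ be the other positions up to $n$, and put $x_S=\frac12+\sum_{k\in S}2^{-k-1}$. Define
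$$
Y_p=[-2^{-n-1},2^{-n-1}],\qquad Y_{i-1}=\{\pm2^{-k_i-1}\}+Y_i.
$$
Up to finitely many points, $E_S=x_S+Y_0$.

For $1\le i\le p$, the set $Y_i$ is symmetric about zero and lies in $[-2^{-k_i-1},2^{-k_i-1}]$. Hence $y\in Y_{i-1}$ if and only if $|y|-2^{-k_i-1}\in Y_i$. Starting from $y_0=x-x_S$, consider the path
$$
y_i=|y_{i-1}|-2^{-k_i-1}\ \ (1\le i\le p),\qquad y_{p+1}=|y_p|-2^{-n-1},\qquad h=\min\{y_{p+1},0\}.
$$
It has $m=p+2\le n+2$ neurons. It satisfies $|h|\le2^{-n-1}$, and $(h')^2=\mathbf 1_{E_S}$ outside a finite set.

Write this path as $h_i=\phi_i\circ h_{i-1}$, with $h_0(x)=x$ and $h_m=h$, and let $t_i$ be the breakpoint of $\phi_i$. Define backwards
$$
W_m(y)=y^2/2,\qquad c_i=W_i'(\phi_i(t_i)),\qquad W_{i-1}=W_i\circ\phi_i-c_i\phi_i.
$$
The derivative $W_{i-1}'=(W_i'\circ\phi_i-c_i)\phi_i'$ tends to zero on both sides of $t_i$. By induction, every $W_i$ is $C^1$ and piecewise quadratic. The function $V_S=W_0$ satisfies
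$$
V_S=\tfrac12h^2-\sum_{i=1}^mc_ih_i,\qquad V_S''=(h')^2=\mathbf 1_{E_S}\quad\text{a.e.}
$$
Dropping the term $h^2/2$ shows that the path approximates $V_S$ within $4^{-n}$.

Let $x^{(n)}$ be $x$ truncated after $n$ binary digits. The power $(x^{(n)})^j$ is a combination of the indicators $\mathbf 1_{E_S}$ with $|S|\le j$, with nonnegative coefficients of total at most one. Therefore
$$
P''(x^{(n)})=\sum_{|S|\le d-2}\gamma_S\mathbf 1_{E_S}(x),\qquad \sum_S|\gamma_S|\le C_P.
$$
Also $|P''(x)-P''(x^{(n)})|\le C_P2^{-n}$. Integrating twice, we find that $P-\sum_S\gamma_SV_S$ is within $C_P2^{-n}$ of an affine function on $[0,1]$. There are at most $(n+1)^{d-2}$ sets $S$, and (R2) completes the proof. For $x^3$, take $n=\lfloor\sqrt M\rfloor-2$ when $M\ge9$. ∎

### B. A nearly optimal tree

**Theorem 1:** For every $r\ge1$ there are constants $c,C>0$ such that, for all $M\ge2$,
$$
cM^{-2r}\le\min_{T\in\Omega^M}\mathcal E_r(T)\le C\left(\frac{\log M}{M}\right)^{2r}.
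$$

**Sketch of analysis:** We build a function that displays every arrangement of $m$ bumps somewhere on the line, using a number of neurons nearly linear in $m$. A monotone path sends each block of the input to the place where its arrangement appears. Between blocks, continuity forces this path to sweep across unwanted bumps. We cancel them exactly with a second branch, which makes the same sweeps but is shifted by one unit on each block. What remains is a sum of differences of bumps, and smooth functions have an efficient expansion in such differences.

**Preliminaries:** For $d\ge2$, let $B_d$ be the cardinal B-spline of order $d$. It is continuous, piecewise polynomial of degree $d-1$, supported on $[0,d]$, and symmetric about $d/2$. For $d\ge3$ we use the following standard facts [18], [19].

- **(B1)** $B_d'(x)=B_{d-1}(x)-B_{d-1}(x-1)$.
- **(B2)** $B_d(x)=2^{1-d}\sum_{k=0}^d\binom dkB_d(2x-k)$.
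- **(B3)** $c_d\sup_k|a_k|\le\sup_{x\in\mathbb R}|\sum_ka_kB_d(x-k)|\le\sup_k|a_k|$.
- **(B4)** If $H\in C^{d-1}(\mathbb R)$ and $|H^{(d-1)}|\le1$, then for each $j\ge0$ some sum $\sum_ka_kB_d(2^jx-k)$ is uniformly within $C_d2^{-j(d-1)}$ of $H$.

Put $\rho=(r+1)/2$ and $B(x)=B_{r+1}(x+\rho)$. A *bump* is a continuous even function that vanishes outside $[-\rho,\rho]$. In particular, $B$ is a bump.

**Lemma 2:** For each $n\ge1$, a tree with $O(n^r)$ neurons realizes a bump that is uniformly within $O(2^{-n})$ of $B$.

*Proof.* Choose $0=t_0<\dots<t_l=\rho$ so that $B$ equals a polynomial $P_i$ on $[t_{i-1},t_i]$. Let $\mathrm{cl}_i$ be the nearest-point projection onto this interval, which is a composition of two hinges. Telescoping gives
$$
B(x)=\sum_{i=1}^l\big[P_i(\mathrm{cl}_i(|x|))-P_i(t_i)\big].
$$
Replace both occurrences of $P_i$ by its approximant on $[t_{i-1},t_i]$ from Proposition 4, with $d=r+1$. The result is even, and every term still vanishes for $|x|\ge\rho$. ∎

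**Lemma 3:** Let $\beta$ be a bump realized with $q$ neurons, and let $n\ge2$. There is one tree with $O(\sqrt n\,(q+\log n))$ neurons that, for every $S\subseteq\{0,\dots,n-1\}$, realizes
$$
\sum_{k\in S}\big[\beta(x-k)-\beta(x-k-1)\big]\qquad\text{exactly on }\mathbb R. \tag{10}
$$

*Proof.* Let $m=\lceil\sqrt n/\log n\rceil+r+3$, so that $m>2\rho+2$. Let $p_0,\dots,p_{m-1}$ be the first $m$ primes that are at least $3m$, and let $\Pi$ be their product. They are among the first $4m$ primes, so Chebyshev's estimate gives $\log\Pi=O(m\log m)$. Define
$$
F(y)=\sum_{k=0}^{m-1}\beta(D_{p_k}(y))=\sum_{k=0}^{m-1}\sum_{l\in\mathbb Z}\beta(y-lp_k). \tag{11}
$$
The second equality holds because $\beta$ is even and $p_k>2\rho$.

*Step 1: realizing $F$.* Split the set of primes recursively into nearly equal halves. For a set $A$ in this binary tree, let $\Pi_A$ be the product of its primes. By (R4), a path of $O(\log n)$ neurons computes $D_\Pi$ on $[0,4n\Pi]$. If $A'$ is a half of $A$, then $D_{\Pi_{A'}}=D_{\Pi_{A'}}\circ D_{\Pi_A}$. So a path of $O(\log\Pi_A)$ neurons computes $D_{\Pi_{A'}}(y)$ from $D_{\Pi_A}(y)$.

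Each of the $O(\log m)$ levels of the binary tree costs $O(\log\Pi)$ neurons. From each final neuron $D_{p_k}(y)$ we hang a copy of the tree for $\beta$. The resulting tree has
$$O(\log n+m\log^2m+mq)$$
neurons. It realizes a function $\widehat F$ that equals $F$ on $[0,4n\Pi]$.

*Step 2: locating each block.* For $0\le j<\lceil n/m\rceil$, put
$$
U_j(x)=\sum_{k\in S\cap[jm,(j+1)m)}\beta(x-k),\qquad J_j=[jm-\rho-1,\ (j+1)m+\rho+1].
$$
The function $U_j$ vanishes outside $Z_j=[jm-\rho,\ (j+1)m-1+\rho]$. Both $Z_j$ and $Z_j+1$ lie in the interior of $J_j$.

By the Chinese remainder theorem, there is an integer $\theta_j\in[(j+1)\Pi,(j+2)\Pi)$ such that, for $0\le k<m$,
$$
-\theta_j\equiv
\begin{cases}
jm+k&\text{if }jm+k\in S,\\
jm+2m&\text{otherwise,}
\end{cases}
\pmod{p_k}.
$$
The $k$th term of $F(x+\theta_j)$ consists of bumps centered on this residue class. Only a bump centered in the open interval $(jm-m,\ jm+2m)$ can meet $J_j$. Since $p_k\ge3m$, the class meets that interval exactly at $jm+k$ in the first case, and nowhere in the second. Moreover, $J_j+\theta_j\subseteq[0,4n\Pi]$. Hence
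$$
\widehat F(x+\theta_j)=U_j(x)\qquad\text{for }x\in J_j. \tag{12}
$$

*Step 3: cancelling between blocks.* Consider only even $j$. The corresponding intervals $J_j$ are disjoint. Let $\phi$ equal $x+\theta_j$ on each of them, interpolate linearly between them, and have slope one beyond the first and the last. It is strictly increasing, because the $\theta_j$ increase.

Let $\chi$ be the identity outside these intervals. On each $J_j$, let it fix the endpoints, equal $x-1$ on $Z_j+1$, and be affine on the two remaining pieces. Then $\chi$ is strictly increasing and maps $J_j$ onto itself. On $J_j$ we have $U_j(\chi(x))=U_j(x-1)$. This is immediate on $Z_j+1$, and both sides vanish elsewhere.

Now consider
$$
\widehat F\circ\phi-\widehat F\circ\phi\circ\chi. \tag{13}
$$
Outside the chosen intervals it vanishes, since $\chi$ is the identity there. On $J_j$ it equals $U_j(x)-U_j(x-1)$, by (12). So (13) is exactly the part of (10) that comes from even blocks. The odd blocks are treated in the same way.

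By (R3), $\phi$ and $\chi$ are compositions of $O(\lceil n/m\rceil)$ hinges, and we pad these paths to a length independent of $S$. The final tree has four branches at the root. Each is such a path followed by the tree of Step 1. The total size is
$$O(n/m+\log n+m\log^2m+mq)=O(\sqrt n\,(q+\log n)).\qquad∎$$

**Analysis:** We now prove Theorem 1, beginning with the upper bound.

*Expansion of the target.* Let $g\in\mathcal W^r$. Extend $g$ by its Taylor polynomials of degree $r$ at the endpoints, and multiply by a fixed smooth cutoff that equals one on $[0,1]$. The primitive $H(x)=\int_0^xg$ then satisfies $|H|\le C$ and $|H^{(r+1)}|\le C$ on $\mathbb R$.

Apply (B4) with $d=r+2$, and round the coefficients at level $j$ to multiples of $2^{-j(r+1)}$. By (B3), this gives splines $s_j$ with $|H-s_j|\le C2^{-j(r+1)}$ on $\mathbb R$. Put $s_{-1}=0$. By (B2), the coefficients of $s_{j-1}$ in the basis of level $j$ are also multiples of $2^{-j(r+1)}$. Therefore
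$$
s_j-s_{j-1}=2^{-j(r+1)}\sum_kn_{jk}B_{r+2}(2^jx-k),\qquad n_{jk}\in\mathbb Z,
$$
and (B3) gives $|n_{jk}|\le C$. Sum over $j$ and differentiate using (B1). The differentiated series converges uniformly, so on $[0,1]$
$$
g(x)=\sum_{j\ge0}2^{-jr}\sum_{k=-r-1}^{2^j-1}n_{jk}\big[B(2^jx-\rho-k)-B(2^jx-\rho-k-1)\big]. \tag{14}
$$

*Error.* At each $x$, only $O(1)$ terms of each level are nonzero. Discarding the levels $j>L$ thus costs $O(2^{-Lr})$. At a level $j\le L$, put $i=L-j+1$, and replace $B$ by the bump of Lemma 2 with parameter $(r+1)i$. This bump uses $q=O(i^r)$ neurons. The replacement costs
$$O(2^{-jr}2^{-(r+1)i})=O(2^{-Lr}2^{-i}).$$
Summing over the levels, the total error is $O(2^{-Lr})$.

*Size.* The bounded integer sequence $(n_{jk})_k$ is a signed sum of a fixed number of indicator sequences. After an affine change of $x$, level $j$ is therefore a linear combination of a fixed number of functions of the form (10), with $n=2^j+r+1$. By Lemma 3 and (R2), a tree independent of $g$ realizes the whole approximant. For $L\ge1$, its size is
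$$
\sum_{j=0}^LO\Big(2^{j/2}\big((L-j+1)^r+j+1\big)\Big)=O(L2^{L/2}).
$$
For large $M$, we can choose $2^{L/2}$ of order $M/\log M$ so that this size is at most $M$. The upper bound follows. Bounded values of $M$ are covered by enlarging $C$.

*Lower bound.* This half is the known VC argument of [9]. Goldberg and Jerrum [20] proved that a class of classifiers with $W$ real parameters, evaluated by $t$ arithmetic operations and comparisons, has VC dimension $O(Wt)$. For (1), both $W$ and $t$ are $O(M)$.

Fix a smooth function $\psi$ supported in $(0,1)$ with $\psi(1/2)=1$. For a small constant $c$ and any signs, the function $cN^{-r}\sum_{k=0}^{N-1}\pm\psi(Nx-k)$ belongs to $\mathcal W^r$. If $\mathcal E_r(T)<cN^{-r}$, the signs of the functions realized by $T$ shatter $N$ points. This is impossible when $N$ is a sufficiently large multiple of $M^2$. ∎

**Remark 3:** The lower bound uses only the number of parameters and operations, so it holds for every PReLU architecture with $O(M)$ weights. On $\mathcal W^r$, restricting each hidden neuron to a single input therefore costs at most one logarithmic factor in size.

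## V. DISCUSSION

The weakness of the chain is invisible to the VC dimension. Networks with quadratic VC dimension were constructed in [21], and a variant of the classical argument for $\sin(\theta x)$ shows that the chain is one of them.

Take the $m^2$ points $x_{jk}=j2^m+2^k$, where $0\le j,k<m$, with arbitrary binary labels. Both branches of $\tau$ map onto $[0,1]$. Hence there are $\theta_j\in(0,1)$ such that each $\tau^k(\theta_j)$ lies on the side of $1/2$ prescribed by the label of $x_{jk}$. Choose a strictly increasing linear spline $\phi$ with at most $2m$ breakpoints and
$$\phi(j2^m+u)=j2^m+\theta_ju\qquad(0\le u\le2^{m-1}).$$
Then $D_2(\phi(x_{jk}))=D_2(2^k\theta_j)=\tau^k(\theta_j)$. By (R3) and (R4), a chain of $O(m)$ neurons shatters these points, which can be rescaled into $[0,1]$. The chain thus has VC dimension $\Theta(M^2)$, the largest order possible in $\Omega^M$. Nevertheless, its error on $\mathcal W^1$ has the same order as that of a single hidden layer.

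Our results have limits. Theorem 1 determines the exponent but leaves a factor $\log M$ in the number of neurons, and we do not know whether it can be removed. The construction uses very large weights and slopes that depend discontinuously on the target, so it makes no claim about training. Finally, Proposition 2 concerns the uniform norm, and its proof does not cover $L^p$ error for finite $p$.

## VI. CONCLUSION

We have determined how far the univariate approximation results of [1] can be improved within their own family of topologies. With ReLU, no topology improves on linear splines. With learned slopes, the one-neuron-wide network has order exactly $\min\{r,3\}$, and no continuous piecewise linear activation gives it a higher order. A branching network reaches the optimal order $2r$ up to a logarithm. A natural next step is to find how many leaves a tree needs to attain a given order.
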